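\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\vn}{\mathtt{v}}
\newcommand{\cn}{\mathtt{c}}
\newcommand{\bw}{\bm{w}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Large-Alphabet Capacity of Symbol Message Passing\\ Decoding on Multi-Edge-Type LDPC Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for the largest design rate at which symbol message passing can decode a low-density parity-check code ensemble over the $q$-ary symmetric channel with error probability $\epsilon$. All multi-edge-type ensembles are allowed, with or without puncturing, and success means that density evolution recovers every variable node. For every $\epsilon\in(0,1)$, we prove that this rate tends to $(1-\epsilon)/(1+\epsilon)$ as $q\to\infty$. The converse is an explicit bound that holds for every $q$ and all node degrees. The best threshold at rate $R$ therefore tends to $(1-R)/(1+R)$, which is $1/3$ at rate $1/2$. For unstructured irregular ensembles, we show that the best threshold lies asymptotically between $(1-R)/2$ and the Johnson radius $1-\sqrt R$, so these ensembles are strictly suboptimal.
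\end{abstract}

\section{Introduction}

Decoders that send a single hard decision along each edge of a low-density parity-check (LDPC) code go back to Gallager \cite{Gallager}. Their thresholds can be computed by density evolution (DE) \cite{RU01}. Optimal degree distributions for Gallager's algorithm A were studied in \cite{Bazzi}, and code design for binary messages with soft channel outputs in \cite{Lechner}.

On the $q$-ary symmetric channel ($q$-SC) with error probability $\epsilon$ and large $q$, two independent estimates that agree are almost always correct. This fact underlies the decoder in \cite{Metzner} and verification decoding \cite{LM}, which attaches a flag to each message and supports rates close to $1-2\epsilon$. It was applied to Raptor codes in \cite{KLS} and to spatially coupled graphs in \cite{KP}. The large-$q$ Shannon capacity $1-\epsilon$ can be approached by passing lists of unbounded size \cite{SW,ZP}. Decoders with short lists were analyzed in \cite{Kurkoski,ZP,BY21}. L\'azaro, Graell i Amat, Liva, and Matuz \cite{SMP} introduced symbol message passing (SMP), in which a message is one element of $\Fq$, with no flag, list, or erasure. They computed thresholds of regular ensembles, the largest at rate $1/2$ being $0.188$, for $q=512$. Spatially coupled ensembles under SMP were considered in \cite{SCSMP}. These results evaluate given ensembles. They leave open how much of the gap to the Shannon limit is due to the code and how much to the decoder.

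In this paper, we keep the decoder of \cite{SMP} and optimize over all multi-edge-type ensembles \cite{MCT}. This class contains the regular, irregular, protograph, and terminated spatially coupled ensembles, and it allows punctured nodes. Let $C_{\mathrm{SMP}}(q,\epsilon)$ be the supremum of the design rates for which DE recovers all variable nodes. We prove that, for every fixed $\epsilon\in(0,1)$,
\begin{equation}\label{eq:main}
\lim_{q\to\infty} C_{\mathrm{SMP}}(q,\epsilon)=\frac{1-\epsilon}{1+\epsilon}.
\end{equation}
The construction explains the formula. A wrong information symbol is corrected by two intact parity checks, whereas a wrong parity symbol spoils only its own check. Balancing the two gives $2\epsilon R=(1-\epsilon)(1-R)$. The main work is to show that no ensemble does better, even with degrees much larger than $q$ or with far more punctured than transmitted nodes. For this we extend the area argument known from the erasure channel \cite{AKtB,MMU} with a second, truncated area and a potential that depends on the ranking of the inputs of a variable node. We also prove that unstructured ensembles are limited to rate $(1-\epsilon)^2+o(1)$. To our knowledge, neither direction of \eqref{eq:main} was known.

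The result gives code designers a benchmark specific to SMP. It concerns DE, and hence graphs that are locally trees. The construction uses large degrees and large fields, and is meant to establish the limit rather than to be practical.

\section{Preliminaries}

A \emph{multi-edge-type ensemble} has finitely many types of edges, variable nodes (VNs), and check nodes (CNs). Each VN type $\vn$ and CN type $\cn$ has a positive rational multiplicity, $N_\vn$ or $N_\cn$, and a finite set of sockets. Each socket $s$ has an edge type $e(s)$. The VN sockets and the CN sockets of type $e$ have the same total multiplicity $N_e>0$. A code is drawn by scaling all multiplicities by a large integer, matching the sockets of each edge type uniformly at random, and choosing the edge labels $h_{\vn,\cn}$ uniformly from $\Fq\setminus\{0\}$.

Each VN type is either transmitted or punctured. Let $n>0$, $p$, and $m$ be the total multiplicities of transmitted VNs, punctured VNs, and CNs. The design rate is
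\[
R=\frac{n+p-m}{n}.
\]
An ensemble is \emph{unstructured} if it has one edge type, no punctured VNs, and all VN degrees at least two. These are the usual regular and irregular ensembles.

The $q$-SC returns its input $X$ with probability $1-\epsilon$ and each other symbol with probability $\epsilon/(q-1)$. We assume $0<\epsilon<1-1/q$ and set
\begin{equation}\label{eq:param}
\beta=\frac{q\epsilon}{q-1},\qquad \delta=1-\beta,\qquad \sigma=\frac{\sqrt q}{\sqrt q+1}.
\end{equation}
An observation of $X$ with \emph{bias} $w\in[0,1]$ is generated as follows. With probability $w$ it is \emph{genuine} and equals $X$. Otherwise it is uniform on $\Fq$, independently of everything else. This is a $q$-SC with error probability $(1-w)(q-1)/q$. The channel observation of a VN has bias $\delta$ if the VN is transmitted and bias $0$ if it is punctured. The log-likelihood weight of an observation with bias $w$ is
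\[
\mathsf D(w)=\ln\Bigl(1+\frac{qw}{1-w}\Bigr)\in[0,\infty].
\]

\section{Symbol Message Passing Decoding}

We recall the algorithm of \cite{SMP}, written with one weight per edge type. Let $w_e^{(\ell)}$ be the bias that DE assigns to CN-to-VN messages of type $e$ at iteration $\ell$, with $w_e^{(0)}=0$.

\begin{itemize}
\item[i.] \textbf{Initialization.} The CN-to-VN messages of iteration $0$ are arbitrary. Their weight is $\mathsf D(0)=0$.
\item[ii.] \textbf{VN-to-CN step.} At iteration $\ell\ge1$, a VN holds one vote for each of its sockets $s$. The channel symbol has weight $\mathsf D(\delta)$, or $0$ if the VN is punctured. The message received at each socket $s'\ne s$ has weight $\mathsf D(w_{e(s')}^{(\ell-1)})$. The symbol of largest total weight is sent, with ties broken uniformly at random.
\item[iii.] \textbf{CN-to-VN step.} A CN sends the value that satisfies its parity check,
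\[
m^{(\ell)}_{\cn\to\vn}=-h_{\vn,\cn}^{-1}\sum_{\vn'\ne\vn}h_{\vn',\cn}\,m^{(\ell)}_{\vn'\to\cn},
\]
where the sum runs over its other neighbors.
\item[iv.] \textbf{Final decision.} Each VN holds the vote of step ii.\ with all sockets included.
\end{itemize}

\section{Density Evolution Analysis}

Consider independent observations of a uniform symbol $X$, with biases $\bw=(w_1,\dots,w_d)$. The weighted vote is the maximum a posteriori (MAP) estimate of $X$. It commutes with permutations of $\Fq$, so its output is again a $q$-SC observation. We denote the bias of the output by $F(\bw)\in[0,1]$. The function $F$ is continuous. It is nondecreasing in each argument, because a bias can be lowered by further randomizing the observation.

Let $\bw_\vn^{(\ell)}$ consist of the channel bias of $\vn$ and the biases $w^{(\ell)}_{e(s)}$ of its sockets. A subscript $\setminus s$ deletes the entry $s$. Let $\langle\cdot\rangle_e^{\mathrm V}$ and $\langle\cdot\rangle_e^{\mathrm C}$ denote the averages, weighted by multiplicity, over the VN sockets $(\vn,s)$ and the CN sockets $(\cn,s)$ of type $e$. A CN output is correct if all its inputs are genuine, and is uniform otherwise. The biases $u_e^{(\ell)}$ of the VN-to-CN messages and $w_e^{(\ell)}$ of the CN-to-VN messages thus satisfy, for $\ell\ge1$,
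\begin{align}
u_e^{(\ell)}&=\bigl\langle f^{(\ell)}_{\vn,s}\bigr\rangle_e^{\mathrm V}, &
f^{(\ell)}_{\vn,s}&=F\bigl(\bw^{(\ell-1)}_{\vn\setminus s}\bigr),\label{eq:dev}\\
w_e^{(\ell)}&=\bigl\langle z^{(\ell)}_{\cn,s}\bigr\rangle_e^{\mathrm C}, &
z^{(\ell)}_{\cn,s}&=\prod_{s'\ne s}u^{(\ell)}_{e(s')},\label{eq:dec}
\end{align}
where the product runs over the other sockets of $\cn$. For regular ensembles this is the DE of \cite{SMP}. By induction, all these sequences are nondecreasing. Their limits form a fixed point of \eqref{eq:dev}--\eqref{eq:dec}.

We say that SMP \emph{succeeds} if $F(\bw_\vn^{(\ell)})\to1$ for every VN type $\vn$, punctured or not. Success at $\epsilon$ implies success at smaller error probabilities, and the threshold of an ensemble is the supremum of such $\epsilon$. We write $C_{\mathrm{SMP}}(q,\epsilon)$ for the supremum of the design rates of the multi-edge-type ensembles on which SMP succeeds.

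\begin{theorem}\label{thm:main}
(a) For every prime power $q$ and every $0<\epsilon<1-1/q$,
\begin{equation}\label{eq:converse}
C_{\mathrm{SMP}}(q,\epsilon)\le\frac{1-\beta}{1+\sigma\beta}\le\frac{1-\epsilon}{1+\epsilon}+\frac1{4\sqrt q}.
\end{equation}
(b) Fix $\epsilon\in(0,1)$. For every sufficiently large integer $k$, there is a multi-edge-type ensemble without punctured VNs, of design rate at least $(1-\epsilon)/(1+\epsilon)-O(1/k)$, on which SMP succeeds for every prime power $q\ge k^8$. The implied constant depends only on $\epsilon$.
\end{theorem}

Taking $k=\lfloor q^{1/8}\rfloor$ gives \eqref{eq:main}, with error $O(q^{-1/8})$. The map $x\mapsto(1-x)/(1+x)$ is decreasing and is its own inverse. Hence, for $R\in(0,1)$, the best threshold among ensembles of design rate at least $R$ tends to $(1-R)/(1+R)$.

\begin{theorem}\label{thm:unstr}
(a) If SMP succeeds on an unstructured ensemble, then $R\le(1-\beta)(1-\sigma\beta)$.

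(b) If $0<R<1-2\epsilon$, there is an unstructured ensemble of design rate at least $R$ on which SMP succeeds for all sufficiently large $q$.
\end{theorem}

As $q\to\infty$, the best unstructured threshold therefore lies between $(1-R)/2-o(1)$ and $1-\sqrt R+o(1)$. Note that $1-\sqrt R=(1-R)/(1+\sqrt R)<(1-R)/(1+R)$.

\begin{remark}
Both upper bounds also hold for any other nonnegative weights, which may depend on the node type, the socket, and the iteration. With such weights the output bias is nonnegative, since it is zero when no input is genuine and replacing a vote by $X$ can only help $X$. It is also at most the bias of the MAP estimate. By induction, all biases are then at most those in \eqref{eq:dev}--\eqref{eq:dec}.
\end{remark}

\subsection{Upper Bound on the Rate}

Given a vector of biases $\bw$, let $w_{[1]}\ge w_{[2]}\ge\cdots$ be its sorted entries. Let $\pi_i=w_{[i]}\prod_{j\ne i}(1-w_{[j]})$ be the probability that the observation of rank $i$ is the only genuine one. Then $\pi_1\ge\pi_2\ge\cdots$. Define
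\[
Z(\bw)=\prod_i(1-w_i),\qquad W(\bw)=\sum_{i\ge2}\pi_i .
\]
A decoder that knew which observations are genuine would lose only $Z$. The first lemma shows that SMP also loses almost all of $W$, however many observations there are.

\begin{lemma}\label{lem:vote}
For every $\bw$ we have $1-F(\bw)\ge Z(\bw)+\sigma W(\bw)$. The functions $Z$ and $Z+\sigma W$ are nonincreasing in each argument.
\end{lemma}

We next measure how far a bias exceeds that of the channel, by
\[
\varphi(t)=\frac{\max\{t-\delta,0\}}{\beta},\qquad\text{so that}\qquad 1-\varphi(t)=\min\Bigl\{1,\frac{1-t}{\beta}\Bigr\}.
\]
The function $\varphi:[0,1]\to[0,1]$ is convex and nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. Moreover,
\begin{equation}\label{eq:submult}
\varphi(ab)\le\varphi(a)\varphi(b).
\end{equation}
This is trivial if $ab\le\delta$. Otherwise $a,b>\delta$, and it follows from $(a-\delta)(b-\delta)-\beta(ab-\delta)=\delta(1-a)(1-b)$.

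For $\bw$ with at least two entries, define the continuous potential $\Psi=-Z+\sigma\Phi$, where
\begin{equation}\label{eq:Phi}
\Phi(\bw)=-Z(\bw)-W(\bw)-\min\{w_{[1]},\delta\}+(1-w_{[1]})\,\varphi(w_{[2]})\prod_{i\ge3}(1-w_{[i]}).
\end{equation}

\begin{lemma}\label{lem:pot}
Fix all entries of $\bw$ except $w_s$. Then $\Psi$ is piecewise affine in $w_s$ and, except at finitely many points,
\[
\frac{\partial\Psi}{\partial w_s}\le Z(\bw_{\setminus s})+\sigma W(\bw_{\setminus s})+\sigma\,\I(w_s>\delta)\min\Bigl\{1,\frac{Z(\bw_{\setminus s})}{\beta}\Bigr\},
\]
where $\I$ is the indicator function.
\end{lemma}

Both lemmas are proved in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We assign a charge to each edge type and bound the total charge from the CN side and from the VN side. For nondecreasing sequences $u=(u^{(\ell)})_{\ell\ge1}$ and $w=(w^{(\ell)})_{\ell\ge1}$ in $[0,1]$, with the convention $w^{(0)}=0$, let
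\begin{align*}
A(u,w)&=\sum_{\ell\ge1}\bigl(1-u^{(\ell)}\bigr)\bigl(w^{(\ell)}-w^{(\ell-1)}\bigr),\\
\Gamma(u,w)&=A(u,w)+\sigma\beta\,A\bigl(\varphi(u),\varphi(w)\bigr).
\end{align*}
Here $\varphi$ acts termwise. The area $A$ is affine and nonincreasing in $u$. Let $T\in\{1,2,\dots,\infty\}$ be random with $\Pr\{T\le\ell\}=u^{(\ell)}$, and let $w^{(\infty)}$ denote the limit of $w$. Then
\begin{equation}\label{eq:areaT}
A(u,w)=\E\,w^{(T-1)},
\end{equation}
so $A$ is linear and nondecreasing in $w$. Since $\varphi$ is convex, $\Gamma$ is concave in $u$ and convex in $w$. Applying Jensen's inequality to the averages in \eqref{eq:dev} and \eqref{eq:dec} gives
\begin{equation}\label{eq:sandwich}
\sum_\vn N_\vn\sum_s\Gamma\bigl(f_{\vn,s},w_{e(s)}\bigr)\le\sum_eN_e\,\Gamma(u_e,w_e)\le\sum_\cn N_\cn\sum_s\Gamma\bigl(u_{e(s)},z_{\cn,s}\bigr).
\end{equation}

\emph{CN side.} Take nondecreasing sequences $u_1,\dots,u_d$ in $[0,1]$, and corresponding independent times $T_1,\dots,T_d$. By \eqref{eq:areaT},
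\begin{equation}\label{eq:cnarea}
\sum_{s}A\Bigl(u_s,\prod_{s'\ne s}u_{s'}\Bigr)\le\sum_s\Pr\{T_{s'}<T_s\text{ for all }s'\ne s\}\le1,
\end{equation}
because the events are disjoint. By \eqref{eq:submult}, $\varphi(z_{\cn,s})\le\prod_{s'\ne s}\varphi(u_{e(s')})$. We apply \eqref{eq:cnarea} once to the sequences $u_{e(s)}$ and once to the sequences $\varphi(u_{e(s)})$, and obtain
\begin{equation}\label{eq:cnside}
\sum_s\Gamma\bigl(u_{e(s)},z_{\cn,s}\bigr)\le1+\sigma\beta .
\end{equation}

\emph{VN side.} Suppose that SMP succeeds, and let $\vn$ have channel bias $w_0\in\{0,\delta\}$. Since $F(\bw_\vn^{(\infty)})=1$, Lemma~\ref{lem:vote} gives $Z(\bw_\vn^{(\infty)})=0$. So some entry of $\bw_\vn^{(\infty)}$ equals $1$, and in particular $\vn$ has a socket. Initially, $\bw_\vn^{(0)}=(w_0,0,\dots,0)$. From \eqref{eq:Phi},
\[
\Psi\bigl(\bw_\vn^{(0)}\bigr)=-(1-w_0)-\sigma,\qquad \Psi\bigl(\bw_\vn^{(\infty)}\bigr)=-\sigma\delta .
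\]
Move from $\bw_\vn^{(\ell-1)}$ to $\bw_\vn^{(\ell)}$ by raising one entry at a time. While entry $s$ is raised, the other entries are at least their values at iteration $\ell-1$. By Lemmas~\ref{lem:vote} and~\ref{lem:pot}, the derivative of $\Psi$ along this move is at most
\[
1-f^{(\ell)}_{\vn,s}+\sigma\,\I(w_s>\delta)\bigl(1-\varphi(f^{(\ell)}_{\vn,s})\bigr).
\]
We integrate, using $\int_a^b\I(t>\delta)\,dt=\beta(\varphi(b)-\varphi(a))$, and sum over $s$ and $\ell$. This yields
\begin{equation}\label{eq:vnside}
\sum_s\Gamma\bigl(f_{\vn,s},w_{e(s)}\bigr)\ge\Psi\bigl(\bw_\vn^{(\infty)}\bigr)-\Psi\bigl(\bw_\vn^{(0)}\bigr)=1+\sigma\beta-w_0 .
\end{equation}

Substituting \eqref{eq:cnside} and \eqref{eq:vnside} into \eqref{eq:sandwich}, we get
\[
(1+\sigma\beta)(n+p)-\delta n\le(1+\sigma\beta)\,m ,
\]
that is, $R\le\delta/(1+\sigma\beta)$. Finally, $\beta\ge\epsilon$ implies
\[
\frac{1-\beta}{1+\sigma\beta}\le\frac{1-\epsilon}{1+\sigma\epsilon}\le\frac{1-\epsilon}{1+\epsilon}+\epsilon(1-\epsilon)(1-\sigma),
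\]
and the last term is at most $1/(4\sqrt q)$.
\end{proof}

By \eqref{eq:cnside} and \eqref{eq:vnside}, a punctured VN uses up at least the charge that one CN can supply. This is why the bound does not depend on $p/n$.

\subsection{Ensembles Approaching the Bound}

We combine a precoded generator-matrix structure, as in \cite{KLS}, with a triangular form of spatial coupling \cite{KRU,AU}. The telescoping step below is related to the potential method of \cite{YJNP}.

Since the VN rule is MAP, its error probability is at most that of any other rule on the same inputs. We compare it with the \emph{agreement rule} of \cite{LM,KLS}: if two CN messages from a designated set agree, output such a common value, and otherwise output the channel symbol. This rule can fail in only two ways:
\begin{itemize}
\item[(E1)] the channel symbol is wrong and at most one of the designated messages is genuine;
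\item[(E2)] two of the designated messages are equal and wrong.
\end{itemize}
For two given messages with biases $w$ and $w'$, the event in (E2) has probability $(q-1)(1-w)(1-w')/q^2$. Recall also that $1-F$ is $q/(q-1)$ times the MAP error probability.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Implied constants depend only on $\epsilon$, and $q\ge k^8$ throughout. Set
\[
\kappa=k^{-2},\qquad B=\lceil k^{13/4}\rceil,\qquad L=kB,\qquad \rho_0=\frac{2\epsilon}{(1-\epsilon)(1-1/k)} .
\]
Choose a rational $\rho\in[\rho_0,\rho_0+1/k]$ and let $\alpha=\kappa/\rho$, so that $\alpha=O(k^{-2})$.

\emph{The ensemble.} All VNs are transmitted. There are four kinds of nodes.
\begin{itemize}
\item \emph{Information VNs} have total multiplicity $1$ at each position $i=1,\dots,L$. Such a VN has four sockets of type $*$. For each $j=i,\dots,L+B$ independently, it has one socket of type $(i,j)$ with probability $\kappa$.
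\item \emph{Inner CNs} have total multiplicity $\rho$ at each position $j=1,\dots,L+B$. Such a CN has one socket of type $j$. For each $i\le\min\{j,L\}$ independently, it has one socket of type $(i,j)$ with probability $\alpha$.
\item \emph{Parity VNs} have multiplicity $\rho$ at each position $j=1,\dots,L+B$, and a single socket, of type $j$.
\item \emph{Outer CNs} have multiplicity $4L/k$ and $k$ sockets of type $*$.
\end{itemize}
Formally, each possible set of sockets is a node type, with multiplicity proportional to its probability. The socket counts match because $\kappa=\rho\alpha$. The design rate is
\[
R=\frac{1-4/k}{1+\rho(1+1/k)}\ge\frac{1-\epsilon}{1+\epsilon}-O(1/k).
\]

From now on, $u_e$ and $w_e$ denote the limits of DE. Define
\[
y_i=\max_{j\ge i}\bigl(1-u_{(i,j)}\bigr),\qquad
\theta_j=\delta\prod_{i\le\min\{j,L\}}(1-\alpha y_i),\qquad
\mu_i=\kappa\sum_{j=i}^{L+B}\theta_j ,
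\]
with $\theta_0=\delta$. Parity VNs always send bias $\delta$, so \eqref{eq:dec} gives $w_{(i,j)}\ge\theta_j$.

\emph{VN update.} Apply the agreement rule to the extrinsic inner messages of an information VN at position $i$. Each socket $(i,j)$, other than the outgoing one, is independently present and genuine with probability at least $p_j=\kappa\theta_j\le\kappa$. Among independent events with probabilities $p_i,\dots,p_{L+B}$, at most one occurs with probability
\[
\prod_j(1-p_j)\Bigl(1+\sum_j\frac{p_j}{1-p_j}\Bigr)\le\frac{g(\mu_i)}{1-\kappa},\qquad g(\mu)=(1+\mu)e^{-\mu}.
\]
Leaving out one event increases this probability by a factor of at most $1/(1-\kappa)$. This bounds (E1). By a union bound over pairs of sockets, the contribution of (E2) to the average of $1-F$ is at most
\[
\nu=\frac{\kappa^2(L+B)^2}{2q}=O(k^{-7/2}).
\]
Therefore
\begin{equation}\label{eq:ybound}
y_i\le\frac{\beta\,g(\mu_i)}{(1-\kappa)^2}+\nu,\qquad
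1-u_*\le\max_{i\le L}\frac{\beta\,g(\mu_i)}{(1-\kappa)^2}+\nu .
\end{equation}

\emph{Telescoping.} For $1\le i\le L$ we have $\theta_{i-1}-\theta_i\le\alpha y_i\theta_i/(1-\alpha)$ and $\alpha\theta_i=(\mu_i-\mu_{i+1})/\rho$. Since $g$ is decreasing,
\[
\sum_{i=1}^Lg(\mu_i)(\mu_i-\mu_{i+1})\le\int_0^\infty g(\mu)\,d\mu=2 .
\]
Summing over $i$ and using \eqref{eq:ybound}, we obtain
\begin{equation}\label{eq:tele}
\delta-\theta_L\le\frac1{1-\alpha}\Bigl(\frac{2\beta}{\rho(1-\kappa)^2}+\alpha L\nu\Bigr).
\end{equation}
Now $\beta=\epsilon+O(k^{-8})$, so $2\beta/\rho\le\delta(1-1/k)+O(k^{-8})$. Also $\alpha L\nu=O(k^{-5/4})$. The right-hand side of \eqref{eq:tele} is thus at most $\delta(1-1/k)+O(k^{-5/4})$. For large $k$ it follows that $\theta_L\ge\delta/(2k)$. As $\theta_j=\theta_L$ for $j\ge L$,
\[
\mu_i\ge\kappa B\theta_L\ge\delta k^{1/4}/2\qquad\text{for all }i\le L .
\]
By \eqref{eq:ybound}, $y_*=1-u_*$ satisfies $y_*=O(k^{-7/2})$.

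\emph{Removing the last errors.} We have $1-w_*\le ky_*$. For an outgoing socket of type $*$, compare the MAP rule with a majority vote among the other three messages of type $*$. This vote is correct unless two of them are not genuine. Hence
\[
y_*\le\frac q{q-1}\cdot3(ky_*)^2\le6k^2y_*^2 .
\]
For large $k$ we have $6k^2y_*<1$, which forces $y_*=0$ and $w_*=1$. Then every $u_{(i,j)}$ equals $1$, so every parity VN also receives bias $1$. Every VN has an input whose bias tends to $1$, and SMP succeeds.
\end{proof}

\subsection{Unstructured Ensembles}

\begin{proof}[Proof of Theorem~\ref{thm:unstr}(a)]
There is one pair of sequences $(u,w)$, and success implies $w^{(\ell)}\to1$. Let $N$ be the multiplicity of the edges. By \eqref{eq:cnarea} and linearity, $NA(u,w)\le m$. By Lemma~\ref{lem:vote}, a VN type of degree $d\ge2$ contributes to $NA(u,w)$ at least its multiplicity times
\[
d\int_0^1(Z+\sigma W)(\delta,t,\dots,t)\,dt ,
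\]
where $t$ appears $d-1$ times. At this argument,
\[
Z=\beta(1-t)^{d-1},\qquad W=\bigl(\beta(d-1)t-\max\{t-\delta,0\}\bigr)(1-t)^{d-2}.
\]
Thus $d\int_0^1Z\,dt=\beta$ and $d\int_0^1W\,dt=\beta-\beta^d/(d-1)\ge\beta(1-\beta)$. We conclude that $1-R=m/n\ge\beta+\sigma\beta(1-\beta)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstr}(b)]
We use the heavy-tail distribution of \cite{LMSS} with degree two removed. For $2\le j\le J$, let a fraction $1/(jH)$ of the edges meet VNs of degree $j+1$, where $H=\sum_{j=2}^J1/j$. Let the CN at a random edge have degree $1+\mathrm{Bin}(K,\alpha)$, with rational $\alpha\in(0,1)$. There are $(1/2-1/(J+1))/H$ VNs per edge and at most $1/(K\alpha)$ CNs per edge. Choose $J$ large, then $\alpha$ small, and then the largest integer $K$ with
\begin{equation}\label{eq:Kchoice}
\frac{K\alpha}{1-\alpha}\cdot\frac{\epsilon}{H}<1 .
\end{equation}
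The resulting upper bound on $m/n$ is arbitrarily close to $2\epsilon$, so we can make the design rate at least $R$.

At the limit of DE, put $y=1-u$. Then $w=(1-\alpha y)^K>0$, and $a=-\ln w$ satisfies $a\le K\alpha y/(1-\alpha)$. We have the identity
\[
\sum_{j\ge2}\frac{(1-w)^j+jw(1-w)^{j-1}}{j}=-\ln w .
\]
Together with $(1-w)^2\le a$, the agreement rule gives
\[
y\le\frac\beta H\,a+\frac{J^2(1-w)^2}{2q}\le\Bigl(\frac\beta H+\frac{J^2}{2q}\Bigr)\frac{K\alpha}{1-\alpha}\,y .
\]
By \eqref{eq:Kchoice}, the coefficient on the right is below $1$ for large $q$. Hence $y=0$ and $w=1$.
\end{proof}

\section{Numerical Results}

Table~\ref{tab} evaluates the two upper bounds at rate $1/2$. Theorem~\ref{thm:main}(a) then reads $\beta\le1/(2+\sigma)$, and Theorem~\ref{thm:unstr}(a) reads $\beta\le(1+\sigma-\sqrt{1+\sigma^2})/(2\sigma)$. The bounds are converted to $\epsilon$ by \eqref{eq:param} and rounded up. For finite $q$, the second and last columns are taken from \cite{SMP}.

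\begin{table}[ht]
\centering
\caption{SMP thresholds and upper bounds at rate $1/2$.}\label{tab}
\begin{tabular}{rcccc}
\toprule
$q$ & Best regular in \cite{SMP} & Bound, unstructured & Bound, multi-edge-type & Shannon limit\\
\midrule
64 & 0.176 & 0.306 & 0.341 & 0.346\\
128 & 0.182 & 0.303 & 0.340 & 0.365\\
256 & 0.185 & 0.301 & 0.339 & 0.381\\
512 & 0.188 & 0.299 & 0.338 & 0.393\\
$\to\infty$ & -- & 0.293 & $1/3$ (tight) & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

The general bound is below the Shannon limit already for $q=64$. We do not claim that the bounds for finite $q$ are attained. The limit $1/3$ may be compared with the threshold of about $0.287$ reported in \cite{KP} for verification decoding of the coupled $(4,8)$ ensemble, a decoder that passes a flag in addition to each symbol.

\section{Conclusions}

We showed that the largest design rate at which SMP succeeds under DE, over all multi-edge-type ensembles, tends to $(1-\epsilon)/(1+\epsilon)$ as $q$ grows. In this limit, passing one symbol per edge costs exactly a factor $1+\epsilon$ in rate. Puncturing does not reduce this cost, and unstructured ensembles pay strictly more. The exact limit for unstructured ensembles and the true speed of convergence in $q$ remain open.

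\appendix[Bounds on the Variable Node Update]

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
Assume $w_1\ge\dots\ge w_d$. Let $S$ be the random set of genuine observations, let $\hat X$ be the output of the vote, and put
\[
b_S=\frac{q\Pr\{\hat X=X\mid S\}-1}{q-1}.
\]
Then $F(\bw)=\E\,b_S$, $b_S\le1$, and $b_\emptyset=0$.

Given $S=\{i\}$, the observations are independent and uniform, and $X$ equals the $i$th of them. Let $\bm U$ be uniform on $\Fq^d$, and let $V$ be the output of the vote on input $\bm U$. For all $i$ we then have
\[
b_{\{i\}}=\frac{q\Pr\{V=U_i\}-1}{q-1}.
\]
Fix $1\le r\le d$. Let $M$ count the indices $i\le r$ with $U_i=V$, and let $\bar M=\E M\le r$. The number $M(M-1)$ is at most the number of ordered pairs of distinct indices $i,j\le r$ with $U_i=U_j$. Jensen's inequality gives $\bar M(\bar M-1)\le r(r-1)/q$. If $\bar M>1$, then
\[
(\bar M-1)^2=\bar M(\bar M-1)\,\frac{\bar M-1}{\bar M}\le\frac{r(r-1)}q\cdot\frac{r-1}r .
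\]
In all cases, therefore, $\bar M\le1+(r-1)/\sqrt q$. It follows that
\[
\sum_{i\le r}b_{\{i\}}=\frac{q\bar M-r}{q-1}\le1+\frac{r-1}{\sqrt q+1}=1+(r-1)(1-\sigma).
\]
The $\pi_i$ are nonincreasing. With $\pi_{d+1}=0$, summation by parts yields
\[
\sum_i\pi_ib_{\{i\}}=\sum_r(\pi_r-\pi_{r+1})\sum_{i\le r}b_{\{i\}}\le\pi_1+(1-\sigma)W .
\]
Hence $1-F\ge Z+\sum_i\pi_i(1-b_{\{i\}})\ge Z+\sigma W$.

The function $Z$ is clearly nonincreasing. Moreover,
\[
Z+W=\Pr\{|S|\le1\}-\max_i\Pr\{S=\{i\}\}=\min_i\Pr\{|S|\le1,\ i\notin S\}.
\]
Each event on the right is preserved when elements are removed from $S$, so $Z+W$ is nonincreasing. So is $Z+\sigma W=(1-\sigma)Z+\sigma(Z+W)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Exclude the finitely many values of $w_s$ that equal $\delta$ or another entry of $\bw$. Between these values, the rank of $w_s$ is constant and $\Psi$ is affine in $w_s$. Since $-\partial Z/\partial w_s=Z(\bw_{\setminus s})$, it suffices to show that
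\begin{equation}\label{eq:goal}
\frac{\partial\Phi}{\partial w_s}\le W(\bw_{\setminus s})+\I(w_s>\delta)\min\Bigl\{1,\frac{Z(\bw_{\setminus s})}\beta\Bigr\}.
\end{equation}
Let $P=\prod_{i\ge3}(1-w_{[i]})$, and let $Q$ be the probability that at most one observation of rank at least $2$ is genuine. Then $Z+W=(1-w_{[1]})Q$, so
\[
\Phi=-(1-w_{[1]})Q-\min\{w_{[1]},\delta\}+(1-w_{[1]})\varphi(w_{[2]})P .
\]

\emph{Rank at least $3$.} The quantity $-\partial Q/\partial w_s$ is the probability that exactly one observation other than $s$ and the one of rank $1$ is genuine. So the first term of $\Phi$ has derivative $W(\bw_{\setminus s})$. The second term is constant and the third is nonincreasing, which proves \eqref{eq:goal}.

\emph{Rank $2$.} The first two terms behave as in the previous case. The third has derivative
\[
\I(w_s>\delta)\frac{(1-w_{[1]})P}{\beta}=\I(w_s>\delta)\frac{Z(\bw_{\setminus s})}{\beta}.
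\]
If $w_s>\delta$, then $Z(\bw_{\setminus s})\le1-w_{[1]}<\beta$. Thus \eqref{eq:goal} holds with equality.

\emph{Rank $1$.} The event defining $Q$ occurs in two disjoint ways. Either no observation of rank at least $3$ is genuine, or exactly one is and the observation of rank $2$ is not. Hence $Q=P+W(\bw_{\setminus s})$, and
\[
\frac{\partial\Phi}{\partial w_s}=W(\bw_{\setminus s})+P\bigl(1-\varphi(w_{[2]})\bigr)-\I(w_s<\delta).
\]
The middle term satisfies
\[
P\bigl(1-\varphi(w_{[2]})\bigr)=\min\Bigl\{P,\frac{(1-w_{[2]})P}\beta\Bigr\}\le\min\Bigl\{1,\frac{Z(\bw_{\setminus s})}\beta\Bigr\}.
\]
This gives \eqref{eq:goal} when $w_s>\delta$. When $w_s<\delta$, the last two terms of the derivative have a nonpositive sum, and \eqref{eq:goal} follows again.
\end{proof}

\end{document}
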